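\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newcommand{\hr}{{\mathcal H}}
\newcommand{\cn}{{\mathcal N}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\rr}{{\mathbb R}}
\newcommand{\cc}{{\mathbb C}}
\newcommand{\nn}{{\mathbb N}}
\newcommand{\ex}{{\mathbb E}}
\newcommand{\eins}{{\mathbf 1}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{The no-cloning bound on the depolarising threshold\\ is tight to first order in the inverse dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask for which depolarising probabilities $p$ the $d$-dimensional depolarising channel has positive entanglement transmission capacity. The no-cloning argument excludes $p\geq d/(2d+2)$. We prove that the capacity is positive whenever $p\leq d/(2d+2)-16\,d^{-3/2}\log_2d$. The threshold is therefore $\frac12-\frac1{2d}+O(d^{-3/2}\log d)$, while the best earlier lower bound known to us is $\frac12-\frac1d+O(d^{-2})$. The improvement concerns large $d$ and leaves the qubit case untouched. In our codes one use of the channel is entangled with a single excitation, which is spread in a permutation invariant way over many erasure channels. These are simulated by further uses of the same depolarising channel.
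\end{abstract}

\section{Introduction}
The depolarising channel $\cn_p$ leaves a $d$-level system intact with probability $1-p$ and otherwise replaces it by the maximally mixed state. Its entanglement transmission capacity is positive below some threshold $p_d$ and zero above it. The wish to locate this threshold led N\"otzel \cite{noetzel} to expand $\cn_p^{\otimes n}$ into products of identity channels and completely noisy channels, and to ask which subspaces carry the output when the input is permutation invariant. Here we return to the motivating question and answer it to first order in $1/d$.

The standard upper bound is
\begin{align}\label{eqn:cloning}
p_d\leq c_d:=\frac{d}{2(d+1)}=\frac12-\frac1{2d}+O(d^{-2}).
\end{align}
It holds because $\cn_{c_d}$ is a marginal of a symmetric cloning machine \cite{bruss,werner,cerf}. Lower bounds came first from hashing \cite{bdsw} and from degenerate stabiliser codes \cite{dss,fern-whaley}. More recently, permutation invariant inputs have done much better \cite{bhalerao-leditzky,agarwal,choir}. The strongest published result known to us is due to Ahmed, Bhalerao, Lee, Leditzky, Leung, Schaeffer and Smith \cite{gaussianland}. They show that many uses of a qubit channel, possibly followed by erasures, act on the symmetric subspace like a bosonic Gaussian channel, and that this Gaussian channel has positive capacity unless it is antidegradable. Applied to a two-dimensional input subspace of $\cn_p$, their Theorems 4 and 5 give positive capacity if
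\begin{align}\label{eqn:old}
(1-p)(1-2p)>\frac{2p}{d}.
\end{align}
For qubits this reads $p<1-1/\sqrt2$. For large $d$ it yields $p_d\geq\frac12-\frac1d+O(d^{-2})$. The limit $\frac12$ is the threshold of the erasure channel, so the term of order $1/d$ is the price of not being told where the errors are. The bounds (\ref{eqn:cloning}) and (\ref{eqn:old}) disagree about this price by a factor of two.

Theorem \ref{thm:threshold} shows that the no-cloning value is the correct one: $c_d-p_d=O(d^{-3/2}\log d)$. As $d$ grows, the capacity is thus positive on all but a vanishing fraction of the interval that (\ref{eqn:cloning}) and (\ref{eqn:old}) leave open. By twirling, we also find, to the same precision, how much fidelity with a maximally entangled state guarantees that an \emph{arbitrary} channel has positive capacity, or that an arbitrary state is one-way distillable.

The method is as follows. Positive capacity can be certified by two input vectors and a two-dimensional test subspace of the output. Coherence between the vectors counts in our favour, and output weight inside the test subspace counts against us. For a single channel use, the noise hits each of the two test vectors with probability $p/d$, which explains the right hand side of (\ref{eqn:old}). We remove one of these two contributions almost entirely by entangling one test vector with an excitation that is shared symmetrically among many erasure channels (Theorem \ref{thm:helper}). The quality of these helpers enters only through a term of order $1/d$. It is therefore enough that they transmit with probability $\frac12-o(1)$, and $\cn_p$ itself can simulate such helpers for all $p\leq\frac12$ as $d\to\infty$.

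Several ingredients are borrowed. Erasure channels serve as helpers in the superactivation of Smith and Yard \cite{smith-yard}. Inputs combining a product vector with a vector that is maximally entangled with a helper occur in the nonadditivity examples of \cite{llsss}. Our simulation of erasure channels uses random stabiliser codes \cite{bdsw,crss}. Our certificate, Lemma \ref{lem:criterion}, is a variant of the criterion of \cite{gaussianland} in which the probability of leaving the test subspace may depend on the input. The Gaussian limit and the pair of mirror image wave functions in its proof are taken from that work, which in turn credits earlier proofs for Gaussian channels and local asymptotic normality \cite{guta-kahn}. We give a complete proof of the variant, based on the argument behind Hardy's uncertainty principle \cite{hardy}. Our contribution is the code of Theorem \ref{thm:helper} and the observation that it lets the channel act as its own helper.

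We do not determine $p_d$ exactly for any fixed $d$, and we give no estimate of the rate. With our unoptimised constant, the bound overtakes (\ref{eqn:old}) only when $d$ is about $4\cdot10^5$.

\section{Notation}
Throughout, $d\geq2$ and $\hr=\cc^d$, with basis $|0\rangle,\ldots,|d-1\rangle$. The operators on a Hilbert space $\mathcal K$ form the space $\B(\mathcal K)$. We write $[M]=\{1,\ldots,M\}$. The symbol $\log$ stands for the base two logarithm and $\ln$ for the natural one. A {\bf channel} is a completely positive and trace preserving map $\Lambda$ between matrix algebras. Its adjoint is $\Lambda^*$, and $\|\cdot\|_\diamond$ is the diamond norm.

The {\bf depolarising channel} with parameter $p\in[0,1]$ and the {\bf erasure channel} with transmission probability $\tau\in[0,1]$ act on $a\in\B(\hr)$ by
\begin{align}
\cn_p(a):=(1-p)\,a+p\,\tr\{a\}\frac{\eins}{d},\qquad
\E_\tau(a):=\tau\,a+(1-\tau)\,\tr\{a\}\kb{e}{e},
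\end{align}
where the flag $|e\rangle$ is orthogonal to $\hr$.

The {\bf entanglement transmission capacity}, or quantum capacity, is given by \cite{bns,devetak}
\begin{align}\label{eqn:capacity}
Q(\Lambda)=\sup_{n\in\nn}\frac1n\max_\Psi\,\bigl(-H(R|O)\bigr).
\end{align}
Here $\Psi$ is a pure state of a reference system $R$ and the input of $\Lambda^{\otimes n}$, the output is called $O$, and $H(\cdot|\cdot)$ is the conditional von Neumann entropy. We use three standard properties of $Q$. It satisfies $Q(\Lambda^{\otimes n})=nQ(\Lambda)$. It does not increase when channels are applied before or after $\Lambda$. Finally, by (\ref{eqn:capacity}) and concavity of the conditional entropy, it does not increase under {\bf twirling}, that is, under averaging over correlated unitaries before and after $\Lambda$.

For $p\leq p'$ the channel $\cn_{p'}$ is $\cn_p$ followed by another depolarising channel, so $Q(\cn_p)$ is nonincreasing in $p$. The {\bf threshold} is $p_d:=\sup\{p:Q(\cn_p)>0\}$, and $c_d$ is the {\bf no-cloning value} from (\ref{eqn:cloning}).

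Let $\Omega=d^{-1/2}\sum_a|a\rangle\otimes|a\rangle$. The {\bf fidelity} of a state $\rho$ on $\hr\otimes\hr$ is $\langle\Omega|\rho|\Omega\rangle$. The {\bf entanglement fidelity} of a channel $\Lambda$ on $\B(\hr)$ is the fidelity of $(Id\otimes\Lambda)(\kb{\Omega}{\Omega})$.

\section{Results and their proofs}
\begin{theorem}\label{thm:threshold}
For every $d\geq2$,
\begin{align}
Q(\cn_p)>0\qquad\text{whenever}\qquad0\leq p\leq\frac{d}{2(d+1)}-\frac{16\log d}{d^{3/2}}.
\end{align}
Together with the no-cloning bound (\ref{eqn:cloning}) this gives, as $d\to\infty$,
\begin{align}
p_d=\frac12-\frac1{2d}+O\Bigl(\frac{\log d}{d^{3/2}}\Bigr).
\end{align}
\end{theorem}
The code behind Theorem \ref{thm:threshold} is the subject of the next statement, which is not asymptotic in $d$.
\begin{theorem}\label{thm:helper}
Let $d\geq2$, $p\in[0,1]$, $\tau\in(0,1]$ and
\begin{align}\label{eqn:g}
g:=(1-p)(1-2p)-\frac pd\Bigl(\frac{1-\tau}{\tau}+\frac1{d-1}\Bigr).
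\end{align}
Let $\E$ be a channel with $\|\E-\E_\tau\|_\diamond\leq\varepsilon$. If $M\in\nn$ satisfies $\tau g>2/M+5M\varepsilon$, then $Q(\cn_p\otimes\E^{\otimes M})>0$. In particular, $g>0$ implies $Q(\cn_p\otimes\E_\tau)>0$.
\end{theorem}
\begin{corollary}\label{cor:fidelity}
Let $F\geq\frac{d+1}{2d}+16\,d^{-3/2}\log d$. Every channel on $\B(\hr)$ with entanglement fidelity $F$ has positive capacity. Every state on $\hr\otimes\hr$ with fidelity $F$ can be distilled at a positive rate with one-way classical communication. Both statements fail for $F=\frac{d+1}{2d}$.
\end{corollary}
\begin{remark}
For $\tau=\frac12$ the helper has zero capacity and $g=(1-p)(1-2p)-p/(d-1)$. At $p=c_d$ this equals $-(d-1)^{-1}(d+1)^{-2}$, and its slope on $[0,\frac12]$ is below $-1$. Hence $Q(\cn_p\otimes\E_{1/2})>0$ for all $p<c_d-(d-1)^{-1}(d+1)^{-2}$. The larger error term in Theorem \ref{thm:threshold} is the cost of simulating the helper.
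\end{remark}
The proofs use two lemmas, which are established at the end of this section.
\begin{lemma}\label{lem:criterion}
For a channel $\Lambda:\B(\cc^2)\to\B(\cc^D)$ with $D\geq2$, put
\begin{align}
\mu:=\langle0|\Lambda(\kb01)|1\rangle,\qquad
v:=\langle0|\Lambda(\kb00)|0\rangle+\langle1|\Lambda(\kb00)|1\rangle.
\end{align}
If $2|\mu|^2>v$, then $Q(\Lambda)>0$.
\end{lemma}
\begin{lemma}\label{lem:simulation}
Let $d\geq6$ and $p\leq\frac12$. There are channels $\mathcal C,\mathcal D$ and a number $\tau\in[0,1]$ such that
\begin{align}
\|\mathcal D\circ\cn_p^{\otimes d}\circ\mathcal C-\E_\tau\|_\diamond\leq\frac2{d^4},\qquad\tau\geq\frac12-\frac{4\log d}{\sqrt d}.
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Put $\gamma:=4\log d/\sqrt d$ and $\Delta:=c_d-p$. The hypothesis says $\Delta\geq4\gamma/d$. We have $1-2p=\frac1{d+1}+2\Delta$, $1-p\geq\frac12$ and $\frac pd\leq\frac1{2(d+1)}$, hence
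\begin{align}\label{eqn:margin}
(1-p)(1-2p)-\frac pd\geq\Delta\geq\frac{4\gamma}{d}.
\end{align}
Suppose first that $\gamma\geq\frac18$. Then $4\gamma/d>p/d$, so (\ref{eqn:old}) holds. The restriction of $\cn_p$ to inputs in $\mathrm{span}\{|0\rangle,|1\rangle\}$ has $\mu=1-p$ and $v=1-p+2p/d$. For these values $2\mu^2>v$ is the same as (\ref{eqn:old}), and Lemma \ref{lem:criterion} applies.

Now let $\gamma<\frac18$, so that $\sqrt d>32$. Take $\E:=\mathcal D\circ\cn_p^{\otimes d}\circ\mathcal C$ and $\tau$ from Lemma \ref{lem:simulation}. Then $\tau\geq\frac12-\gamma\geq\frac38$, and
\begin{align}
\frac{1-\tau}{\tau}=1+\frac{1-2\tau}{\tau}\leq1+\frac{16\gamma}{3},\qquad\frac1{d-1}\leq\frac{2\gamma}{3}.
\end{align}
With (\ref{eqn:margin}) and $p\leq\frac12$ we obtain
\begin{align}
g\geq\frac{4\gamma}{d}-\frac1{2d}\Bigl(\frac{16\gamma}{3}+\frac{2\gamma}{3}\Bigr)=\frac\gamma d,
\qquad\tau g\geq\frac{3\log d}{2d^{3/2}}>\frac{12}{d^2}.
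\end{align}
For $M=d^2$ and $\varepsilon=2d^{-4}$ we have $2/M+5M\varepsilon=12/d^2$. Theorem \ref{thm:helper} therefore gives
\begin{align}
(1+d^3)\,Q(\cn_p)=Q(\cn_p^{\otimes(1+d^3)})\geq Q(\cn_p\otimes\E^{\otimes M})>0.
\end{align}
For completeness we recall the reason for (\ref{eqn:cloning}). If $P$ projects onto the symmetric subspace of $\hr\otimes\hr$, then $a\mapsto\frac2{d+1}P(a\otimes\eins)P$ is a channel whose two marginals both equal $\cn_{c_d}$ \cite{werner}. So $\cn_{c_d}$ is antidegradable and has zero capacity.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fidelity}]
Twirling over the unitary group turns a channel with entanglement fidelity $F$ into $\cn_p$, where $F=1-p(1-d^{-2})$. Teleportation through the twirl of a state with fidelity $F$ implements the same channel \cite{horodecki}, and needs only one-way communication. The value $p=c_d$ corresponds to $F=\frac{d+1}{2d}$. Thus $c_d-p\geq F-\frac{d+1}{2d}$, and Theorem \ref{thm:threshold} proves both positive statements. At $F=\frac{d+1}{2d}$, counterexamples are $\cn_{c_d}$ and its Choi state, which has a symmetric extension on the receiver's side.
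\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:helper}]
We turn $\cn_p\otimes\E^{\otimes M}$ into a channel to which Lemma \ref{lem:criterion} applies. The first tensor factor will always be the one on which $\cn_p$ acts. For $B\subset[M]$, $j\in B$ and $a\in[d-1]$, let $|a,j\rangle_B\in\hr^{\otimes B}$ be the product vector with $|a\rangle$ in position $j$ and $|0\rangle$ elsewhere. Define
\begin{align}
\psi_B:=\frac1{\sqrt{(d-1)|B|}}\sum_{a=1}^{d-1}\sum_{j\in B}|a\rangle\otimes|a,j\rangle_B,\qquad
\phi_B:=|0\rangle\otimes|0\rangle^{\otimes B},
\end{align}
with $\psi_\emptyset:=0$. For $B\neq\emptyset$ these two vectors are orthonormal and invariant under permutations of $B$.

The encoder is the isometry $|0\rangle\mapsto\psi:=\psi_{[M]}$, $|1\rangle\mapsto\phi:=\phi_{[M]}$. The decoder has output space $\cc^3$. It measures the set $B$ of helper positions which do not show the flag and discards the other helper positions. It then applies the channel which has the Kraus operator $\kb{0}{\psi_B}+\kb{1}{\phi_B}$ and sends the orthogonal complement of $\psi_B$ and $\phi_B$ to $\kb22$.

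Consider first $\E=\E_\tau$. Each position then belongs to $B$ independently with probability $\tau$. Put $\theta:=|B|/M$. We have
\begin{align}
\psi=\sqrt\theta\;\psi_B\otimes|0\rangle^{\otimes B^c}+\sqrt{1-\theta}\;\psi_{B^c}\otimes|0\rangle^{\otimes B}.
\end{align}
The two summands are supported on orthogonal subspaces of $\hr^{\otimes B^c}$. Therefore
\begin{align}
\tr_{B^c}\{\kb\psi\phi\}&=\sqrt\theta\,\kb{\psi_B}{\phi_B},\label{eqn:offdiag}\\
\tr_{B^c}\{\kb\psi\psi\}&=\theta\,\kb{\psi_B}{\psi_B}+(1-\theta)\,\frac{\eins-\kb00}{d-1}\otimes\kb00^{\otimes B}.\label{eqn:diag}
\end{align}
It remains to apply $\cn_p$ to the first factor. The partial trace of (\ref{eqn:offdiag}) over that factor is zero, so (\ref{eqn:offdiag}) is simply multiplied by $1-p$.

The first summand of (\ref{eqn:diag}) has one excitation in $B$, so its image has no weight on $\phi_B$. The vector $\psi_B$ has $d-1$ equal Schmidt coefficients, so the weight of the image on $\psi_B$ is $\theta\bigl(1-p+\frac p{d(d-1)}\bigr)$. The second summand has no excitation in $B$, so its image has no weight on $\psi_B$. It reaches $\phi_B$ only if the noise produces $|0\rangle$, which gives the weight $(1-\theta)p/d$. Averaging over $B$, we find
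\begin{align}
\mu=(1-p)\,\ex\sqrt\theta,\qquad v=\tau\Bigl(1-p+\frac p{d(d-1)}\Bigr)+(1-\tau)\frac pd.
\end{align}
Moreover,
\begin{align}
\tau-(\ex\sqrt\theta)^2=\mathrm{Var}(\sqrt\theta)\leq\ex(\sqrt\theta-\sqrt\tau)^2\leq\frac{\ex(\theta-\tau)^2}{\tau}\leq\frac1M.
\end{align}
It follows that $2\mu^2-v\geq\tau g-2/M$.

For general $\E$ we keep the encoder and the decoder. Since $\|\E^{\otimes M}-\E_\tau^{\otimes M}\|_\diamond\leq M\varepsilon$, each of $\mu$ and $v$ changes by at most $M\varepsilon$. As $|\mu|\leq1$ for every channel, $2|\mu|^2-v$ changes by at most $5M\varepsilon$ and stays positive. Lemma \ref{lem:criterion} gives the first claim. For the second, take $\varepsilon=0$ and $M$ large, and note that $(\cn_p\otimes\E_\tau)^{\otimes M}$ simulates $\cn_p\otimes\E_\tau^{\otimes M}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:simulation}]
By adding noise at the output we may assume $p=\frac12$. Each of the $d$ channel uses carries one qubit in $\mathrm{span}\{|0\rangle,|1\rangle\}$. The receiver tests whether the output lies in this subspace. If it does not, he marks the position and inserts a maximally mixed qubit. Independently of the others, a position is then \emph{intact} with probability $\frac12$, \emph{marked} with probability $\frac12-\frac1d$, and \emph{silently replaced} by a maximally mixed qubit with probability $\frac1d$. Replacing a qubit is the same as applying a uniformly random Pauli operator to it. So the receiver learns the set $E$ of marked positions, and the $d$ qubits suffer a random Pauli error $W$. Outside $E$, the weight of $W$ is at most the number $r$ of silent replacements, and $\ex\,r=1$.

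Let $k:=\lceil\log d\rceil$. Let $\mathcal L_E$ be the list of those Pauli operators, up to phase, whose weight $j$ outside $E$ satisfies
\begin{align}\label{eqn:list}
2|E|+j\log(4d)\leq d-k-4\log d.
\end{align}
At most $(3d+1)^j\leq(4d)^j$ Pauli operators have weight $j$ or less. Hence $|\mathcal L_E|\leq2^{d-k}d^{-4}$. Put $\tau:=\Pr[W\in\mathcal L_E]$.

The encoder $\mathcal C$ embeds $\hr$ into $k$ qubits and encodes these in a stabiliser code of length $d$. The decoder $\mathcal D$ measures the syndrome. If exactly one member of $\mathcal L_E$ has that syndrome, it undoes this error and applies a channel which inverts $\mathcal C$. Otherwise it outputs the flag.

Call $(E,W)$ \emph{bad} if some member of $\mathcal L_E$ other than $W$ has the same syndrome as $W$. Choose the stabiliser uniformly among the isotropic subspaces of $\mathbb F_2^{2d}$ of dimension $d-k$. The symplectic group is transitive on nonzero vectors, so two given distinct Pauli operators have the same syndrome with probability $(2^{d+k}-1)/(4^d-1)\leq2^{k-d}$. Consequently there is a code for which $(E,W)$ is bad with probability at most $d^{-4}$. Fix such a code. For a pair that is not bad, the procedure acts as the identity if $W\in\mathcal L_E$ and outputs the flag otherwise. The distribution of $(E,W)$ does not depend on the input, so the diamond distance from $\E_\tau$ is at most $2d^{-4}$.

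To estimate $\tau$, let $u:=r\log(4d)+k+4\log d$. Then $\ex\,u\leq6\log d+3$, and $2|E|\leq d-u$ implies $W\in\mathcal L_E$. Given the set of silent replacements, the remaining positions are marked independently with probability $\frac{d-2}{2(d-1)}\leq\frac12$. Thus $|E|$ is conditionally dominated by a binomial variable $N$ with parameters $d$ and $\frac12$. This variable satisfies $\Pr[N\leq d/2]\geq\frac12$ and takes no single value with probability above $1/\sqrt d$. An interval of length $u/2$ contains at most $u/2+1$ integers, so
\begin{align}
\tau\geq\frac12-\frac{\ex\,u/2+1}{\sqrt d}\geq\frac12-\frac{3\log d+5/2}{\sqrt d}\geq\frac12-\frac{4\log d}{\sqrt d},
\end{align}
where the last step uses $d\geq6$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:criterion}]
\emph{Step 1: two observables.} A phase on the output makes $\mu>0$. With $U_t:=\exp(it\kb11)$, replace $\Lambda$ by the average of $U_t^*\Lambda(U_t\cdot U_t^*)U_t$ over $t\in[0,2\pi]$. This twirl does not increase $Q$ and preserves $\mu$ and $v$. Afterwards
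\begin{align}
\langle0|\Lambda(\kb00)|1\rangle=0,\qquad\langle1|\Lambda(\kb01)|0\rangle=0.
\end{align}
Define self-adjoint operators on the output by
\begin{align}
A_1:=\frac{\kb10+\kb01}{\sqrt2\,\mu},\qquad A_2:=\frac{i\kb10-i\kb01}{\sqrt2\,\mu}.
\end{align}
With $b_1:=1/\sqrt2$ and $b_2:=i/\sqrt2$ they satisfy
\begin{align}\label{eqn:moments}
\langle0|\Lambda^*(A_j)|0\rangle=0,\quad\langle1|\Lambda^*(A_j)|0\rangle=b_j,\quad
\langle0|\Lambda^*(A_j^2)|0\rangle=\frac v{2\mu^2}=:\frac12+\sigma^2.
\end{align}
Kadison's inequality $\Lambda^*(A_j^2)\geq\Lambda^*(A_j)^2$ shows $\sigma^2\geq0$. The hypothesis of the lemma says $\sigma^2<\frac12$. Fix a number $s$ with $\sigma^2<s<\frac12$.

\emph{Step 2: a central limit theorem on the symmetric subspace.} Let $X_1$ be multiplication by $x$ on $L^2(\rr)$, and let $X_2:=-i\,d/dx$. Let $\mathcal V$ be the linear span of the linearly independent functions
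\begin{align}
e_z(x):=\pi^{-1/4}\exp\bigl(-x^2/2+\sqrt2\,zx-z^2/2\bigr),\qquad z\in\cc.
\end{align}
Define a linear map $\xi\mapsto\xi^{(n)}$ from $\mathcal V$ to $(\cc^2)^{\otimes n}$ by $e_z^{(n)}:=(|0\rangle+zn^{-1/2}|1\rangle)^{\otimes n}$. On the output of $\Lambda^{\otimes n}$, let $Y_j$ be $n^{-1/2}$ times the sum of the $n$ copies of $A_j$. By (\ref{eqn:moments}), for $t\in\rr$,
\begin{align}
&\langle e_w^{(n)},\Lambda^{*\otimes n}(e^{itY_j})\,e_z^{(n)}\rangle\nonumber\\
&\qquad=\Bigl(1+\frac{\bar wz+it(b_j\bar w+\bar b_jz)-t^2/4-\sigma^2t^2/2}{n}+O(n^{-3/2})\Bigr)^n.
\end{align}
A Gaussian integral shows that the limit as $n\to\infty$ equals $e^{-\sigma^2t^2/2}\langle e_w,e^{itX_j}e_z\rangle$. This extends by sesquilinearity to $\mathcal V$.

For a function $f$ write $f_\sigma(x):=\ex f(x+\sigma G)$, where $G$ is a standard normal variable. L\'evy's continuity theorem and polarisation now give
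\begin{align}\label{eqn:clt}
\lim_{n\to\infty}\langle\xi^{(n)},\Lambda^{*\otimes n}(f(Y_j))\,\zeta^{(n)}\rangle=\langle\xi,f_\sigma(X_j)\zeta\rangle
\end{align}
for all $\xi,\zeta\in\mathcal V$ and all bounded continuous $f$.

\emph{Step 3: a density statement.} We use the two functions
\begin{align}
\ell(y):=\ln(1+e^{-y^3}),\qquad\kappa(y):=\tfrac12e^{-y^4}.
\end{align}
The function $\ell$ is decreasing, and $0<\ell(y)\leq\min\{e^{-y^3},1+|y|^3\}$. Both $\ell_\sigma$ and $\kappa_\sigma$ are strictly positive, $\ell_\sigma$ is polynomially bounded, and $\kappa_\sigma$ is even. Below, $C$ denotes constants that may change from line to line. We have
\begin{align}\label{eqn:decay}
\ell_\sigma(x)\leq Ce^{-x^2/(2s)}\quad(x\geq0),\qquad\kappa_\sigma(x)\leq Ce^{-x^2/(2s)}\quad(x\in\rr).
\end{align}
To see this, choose $\delta\in(0,1)$ with $(1-\delta)^2s>\sigma^2$. On the event $|\sigma G|\leq(1-\delta)|x|$ the integrands decay faster than any Gaussian in $x$. On its complement, use the Gaussian tail bound together with $\ell(x+\sigma G)\leq1+|G|^3$ and $\kappa\leq\frac12$.

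We claim that the subspace
\begin{align}\label{eqn:dense}
\bigl\{\bigl(\ell_\sigma(X_1)^{1/2}\xi,\ \kappa_\sigma(X_2)^{1/2}\xi\bigr):\xi\in\mathcal V\bigr\}\quad\text{is dense in }L^2(\rr)\oplus L^2(\rr).
\end{align}
Let $(f_1,-f_2)$ be orthogonal to it, and put $h:=\kappa_\sigma(X_2)^{1/2}f_2$. Testing with $e_z$ for imaginary $z$ shows that the integrable function $(\ell_\sigma^{1/2}f_1-h)e^{-x^2/2}$ has zero Fourier transform. Hence $h=\ell_\sigma^{1/2}f_1$ almost everywhere.

Since $\hat h=\kappa_\sigma^{1/2}\hat f_2$, Fourier inversion, (\ref{eqn:decay}) and the Cauchy--Schwarz inequality show that $h$ extends to an entire function with $|h(x+iy)|\leq Ce^{sy^2}$. The entire function $\tilde h(z):=\int_0^1h(z+t)\,dt$ obeys the same bound. From $h=\ell_\sigma^{1/2}f_1$ and (\ref{eqn:decay}) we also get $|\tilde h(x)|\leq Ce^{-x^2/(4s)}$ for $x\geq0$.

On the closed upper half plane consider
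\begin{align}
K(w):=e^{iw}e^{w/2}\,\tilde h(\sqrt w),
\end{align}
with $\sqrt w$ in the first quadrant. This function is continuous, holomorphic in the interior, and of exponential type. It is bounded on the positive imaginary axis, and for $t\geq0$
\begin{align}\label{eqn:twosides}
|K(t)|\leq Ce^{-(\frac1{4s}-\frac12)t},\qquad|K(-t)|\leq Ce^{-(\frac12-s)t}.
\end{align}
Both decay rates are positive because $s<\frac12$. The Phragm\'en--Lindel\"of principle, applied in each of the two quadrants, shows that $K$ is bounded. A bounded holomorphic function on the half plane which is continuous up to the boundary and not identically zero satisfies $\int_\rr\ln|K(t)|\,(1+t^2)^{-1}dt>-\infty$ \cite[Chapter III]{koosis}. By (\ref{eqn:twosides}) this integral is $-\infty$, so $K=0$ and $\tilde h=0$. Differentiating $\tilde h$ shows that $h$ is periodic, and $h\in L^2(\rr)$ forces $h=0$. As $\ell_\sigma$ and $\kappa_\sigma$ are strictly positive, $f_1=f_2=0$. This proves (\ref{eqn:dense}).

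\emph{Step 4: the input.} For $\xi_+,\xi_-\in\mathcal V$ put
\begin{align}\label{eqn:J}
J:=2\,\mathrm{Re}\langle\xi_+,\kappa_\sigma(X_2)\xi_-\rangle
-\frac12\sum_\pm\langle\xi_\pm,\kappa_\sigma(X_2)\xi_\pm\rangle
-\sum_\pm\langle\xi_\pm,\ell_\sigma(\pm X_1)\xi_\pm\rangle.
\end{align}
By (\ref{eqn:dense}) we can choose $\xi_+$ such that $\ell_\sigma(X_1)^{1/2}\xi_+$ is arbitrarily close to $0$, while $\kappa_\sigma(X_2)^{1/2}\xi_+$ is arbitrarily close to the even unit vector $e_0$. Let $\xi_-(x):=\xi_+(-x)$, which again lies in $\mathcal V$. The three terms of (\ref{eqn:J}) are then close to $2$, $1$ and $0$. We fix a pair with $J>0$.

Now replace $\ell(y)$ by $\ell(\max\{-L,\min\{y,L\}\})$. The functions $\xi_\pm$ have Gaussian tails, so by dominated convergence $J$ stays positive when $L$ is large. From here on $\ell$ is this bounded continuous function. It still satisfies $e^{-\ell(y)}+e^{-\ell(-y)}=1$.

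As input for (\ref{eqn:capacity}) take
\begin{align}
\Psi_n:=\nu_n^{-1/2}\bigl(|0\rangle_R\otimes\xi_+^{(n)}+|1\rangle_R\otimes\xi_-^{(n)}\bigr).
\end{align}
By (\ref{eqn:clt}) the normalisation $\nu_n$ tends to $\|\xi_+\|^2+\|\xi_-\|^2>0$. Let $Z_1,Z_2\in\{\pm1\}$ be the outcomes of measuring $\kb00-\kb11$ and $\kb01+\kb10$, respectively, on $R$. The uncertainty relation with quantum memory \cite{berta} states that $H(Z_1|O)+H(Z_2|O)\geq1+H(R|O)$. Measuring $O$ does not decrease a conditional entropy, so
\begin{align}\label{eqn:uncertainty}
-H(R|O)\geq1-H(Z_1|Y_1)-H(Z_2|Y_2).
\end{align}
For every conditional distribution $q$ one has $H(Z|Y)\leq-\ex\log q(Z|Y)$. Use $q(z|y)=e^{-\ell(zy)}$ for the first entropy in (\ref{eqn:uncertainty}) and $q(z|y)=(1+z\kappa(y))/2$ for the second. Since $\ln(1+t)\geq t-|t|/2$ for $|t|\leq\frac12$, we get
\begin{align}
-H(R|O)\ln2\geq\ex[Z_2\kappa(Y_2)]-\tfrac12\,\ex\,\kappa(Y_2)-\ex\,\ell(Z_1Y_1).
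\end{align}
By (\ref{eqn:clt}), the three terms on the right, multiplied by $\nu_n$, converge to the three terms of (\ref{eqn:J}). Hence $-H(R|O)>0$ for large $n$, and (\ref{eqn:capacity}) gives $Q(\Lambda)>0$.
\end{proof}

\end{document}
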